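\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\sat}{{\rm sat}}
\begin{document}
\title{Exact Consensus of Uncertain Nonlinear Multi-Agent Systems Through Unknown Smooth Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief studies output consensus of $m$th-order strict-feedback agents with unknown nonlinearities, unknown high-frequency gains, and bounded mismatched disturbances. Each agent measures its own state exactly, but receives only one scalar from the network: an unknown function of time and of its neighbors' delayed outputs. This function may be nonlinear, carry a persistent bias, and have gains that change sign. Between well-separated switching instants, its derivatives up to order $m$ must be H\"older continuous, with polynomial growth in the outputs. If the graph has a spanning tree and each link is active in every time window of some fixed length, a randomized algorithm achieves consensus almost surely, at any prescribed exponential rate, on a value independent of the sensors. A variant gives asymptotic consensus on uniformly jointly rooted switching graphs. States and inputs are bounded if the disturbance in the $\ell$th channel has $m-\ell$ bounded derivatives. Neither this condition nor the H\"older condition can be dropped.
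\end{abstract}

\section{Introduction}
Consensus, the agreement of a group of agents by local interaction, is a basic task of cooperative control \cite{ren}. It becomes harder when the agents are nonlinear and do not know the signs of their high-frequency gains. The devices through which they observe one another are uncertain as well: a sensor may saturate, drift, or be mounted with reversed polarity.

Unknown control directions are commonly handled by Nussbaum gains \cite{nussbaum}. Wang, Wang, Ding, and Ji \cite{source} used them for strict-feedback agents on a fixed graph with a spanning tree. Their algorithm needs from the network only an exact, positively weighted mean of the neighbors' outputs. Switching graphs and delays have been treated for various uncertain agents \cite{qwang,lu,jhuang}, again with uncorrupted information from the neighbors. Imperfect information has mostly been studied for simpler agents. Linear protocols tolerate negative weights within certain margins \cite{zelazo,ahmad}, and unknown bounded errors permit approximate consensus \cite{bauso}. Constant biases can be estimated under conditions on the graph \cite{shi}, and zero-mean noise can be averaged out \cite{manton}. Unknown fading gains can be handled with dedicated radio signals \cite{michelusi}. To our knowledge, exact consensus has not been obtained when the entire map from the neighbors' outputs to the measurement is unknown and time-varying.

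This brief solves that problem for sufficiently smooth maps. It differs from earlier work in three respects.
(i) The weighted mean of \cite{source} is replaced by an unknown function with unknown constant delays, subject to Assumptions \ref{asu3} and \ref{asu4}. In particular, a spanning tree suffices for arbitrary unknown nonzero real weights. The regressors of the agents need not be known.
(ii) On a fixed graph, convergence is almost surely exponential at a rate chosen by the designer, and the limit does not depend on the sensors. On jointly rooted switching graphs, asymptotic consensus is retained.
(iii) The smoothness required of the sensors is sharp on the H\"older scale. Any positive H\"older exponent of the $m$th derivative suffices, whereas a bias with merely $m$ bounded derivatives defeats every algorithm with bounded signals and private randomness. We also show that the conclusions of \cite[Th.~1]{source} cannot both hold for all bounded disturbances. For this reason our boundedness statement, but not our consensus statement, assumes more about the disturbances.

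Several ingredients are borrowed. Signaling through the controlled state goes back to \cite{wits}, and robots that communicate by moving appear in \cite{chat}. Random emission times are the principle of \cite{aloha}. The two agreement rules are a restarted form of the MinMax algorithm \cite{minmax} and the amortized midpoint algorithm \cite{midpoint}. The local controller combines gain switching \cite{miller} with performance funnels \cite{bech,berger}; see \cite{gkes} for another recent approach to asymptotic tracking. The lower bound uses the symmetrization argument for arbitrarily varying channels \cite{avc}. The main new step is a pulse code that an uncertain agent can execute with bounded input and that remains readable through an unknown smooth sensor.

\emph{Notation:} $W^{k,\infty}$ is the space of functions on $[0,\infty)$ whose weak derivatives of orders $0,\dots,k$ are essentially bounded. The maximum norm is $\|\cdot\|$, and $\sat$ is the projection onto $[-1,1]$. Constants in $O(\cdot)$ may depend on the system and on the trajectory, but not on time.

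\section{Preliminaries and problem statement}
\subsection{Graph Theory}
The possible links form a directed graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$. An edge $(j,i)$ means that the output of agent $j$ may affect the measurement of agent $i$, and $\mathcal N_i$ is the set of such $j$. A root is a node with a directed path to every other node. The set $\mathcal V_0$ of roots is nonempty exactly when $\mathcal G$ has a spanning tree. Every neighbor of a root is a root.

\subsection{Problem Statement}
Agent $i$ obeys
\begin{equation}\label{agent}
\dot x_{i,\ell}=g_{i,\ell}x_{i,\ell+1}+f_{i,\ell}(x_{i,1},\dots,x_{i,\ell})+\tau_{i,\ell}(t)
\end{equation}
for $\ell=1,\dots,m$, with input $u_i=x_{i,m+1}$ and output $y_i=x_{i,1}$. It measures its own state and the scalar
\begin{equation}\label{sensor}
s_i(t)=h_i(t,Y_i(t)),\quad Y_i(t)=\big(y_j(t-d_{ij})\big)_{j\in\mathcal N_i\cup\{i\}}.
\end{equation}
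The deterministic maps $h_i$ and the constant delays $d_{ij}\ge0$ are unknown, as are $n$, $\mathcal G$, and all constants in the assumptions below. For $t<0$ we put $y_j(t)=y_j(0)$ and $s_i(t)=0$. The clock of agent $i$ reads $t+o_i$ with an arbitrary offset $o_i\ge0$. Each agent has a preferred value $\gamma_i\in\mathbb R$.

The objective is to make the outputs converge to a common limit with bounded states and inputs. As in \cite{source}, if some agent has no neighbors, the limit should be its preferred value. This rules out steering all outputs to zero.

\begin{Asu}\label{asu1}
The $g_{i,\ell}$ are unknown nonzero constants, the $f_{i,\ell}$ are unknown smooth functions, and the $\tau_{i,\ell}$ are measurable and bounded.
\end{Asu}

\begin{Asu}[used only for boundedness]\label{asu2}
$\tau_{i,\ell}\in W^{m-\ell,\infty}$ for all $i$ and $\ell$.
\end{Asu}

\begin{Asu}\label{asu3}
There are a possibly empty set of switching instants with a positive minimum spacing, and constants $\nu\in(0,1]$ and $C$, with the following property. On each open time interval without switching instants, $h_i$ is of class $C^m$. On such an interval and for $\|Y\|\le R$, $R\ge1$, its partial derivatives of orders $0,\dots,m$ are bounded by $CR^C$ and are $\nu$-H\"older in $(t,Y)$ with constant $CR^C$.
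\end{Asu}

Given $R$ and $a>0$, an \emph{active interval} of the edge $(j,i)$ is an interval of length $a$, without switching instants, on which $|\partial h_i/\partial y_j|\ge a$ for all $\|Y\|\le R$.

\begin{Asu}\label{asu4}
One of the following holds for every $R$, with some $a\in(0,1]$ and $T>0$ depending on $R$.

(\textit{C1}) $\mathcal G$ has a spanning tree, and each edge has an active interval in every window $[t,t+T]$.

(\textit{C2}) In every window $[t,t+T]$, the edges having an active interval contain a spanning tree, which may depend on $t$.
\end{Asu}

\begin{Rem}
The setting of \cite{source} is the special case of \textit{C1} in which $h_i=\sum_ja_{ij}y_j$ with known constants $a_{ij}>0$, there are no delays, and $f_{i,\ell}=\theta_i^T\varphi_{i,\ell}$ with known $\varphi_{i,\ell}$. Assumption \ref{asu3} admits $h_i=\sum_ja_{ij}(t)y_j+\beta_i(t)$ for all $a_{ij},\beta_i\in W^{m+1,\infty}$, whatever their signs and sizes.
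\end{Rem}

The next estimate holds for either sign of $c$.
\begin{Lem}\label{lem1}
Let $c\ne0$, $\omega>0$, and $\kappa\ge0$. If $X$ is bounded, locally absolutely continuous, and $\dot X=ce^{\omega t}X+O(e^{\kappa t})$, then $e^{\omega t}X=O(e^{\kappa t})$.
\end{Lem}

\textit{Proof} The function $V=e^{(\omega-\kappa)t}X$ satisfies $\dot V=(ce^{\omega t}+\omega-\kappa)V+O(e^{\omega t})$. Hence there are $t_1$ and $M>0$ such that, for $t\ge t_1$ and $|V|\ge M$, the derivative of $\ln|V|$ has the sign of $c$ and modulus at least $|c|e^{\omega t}/2$. If $c<0$, this bounds $V$. If $c>0$, then $|V|>M$ at some $t\ge t_1$ would force superexponential growth, contrary to the boundedness of $X$. \hfill$\blacksquare$

\section{Consensus algorithm design and main result}
An unknown sensor distorts the size of a movement, but not the time between two movements. Each agent therefore adds pairs of small pulses to its reference output and encodes a number in their spacing.

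Fix the desired rate $\lambda>0$. All agents use the same constants
\begin{equation*}
0<\delta<\min\{1/10,e^{-\lambda}\},\qquad \mu=2(m+1)\ln(1/\delta),
\end{equation*}
$c^+=3$, and $c^-=8$, and the same smooth function $\chi\ge0$ with support in $[0,1]$ and integral one. For an integer $k>o_i$, \emph{frame} $k$ of agent $i$ is the period in which its clock lies in $[k,k+1)$. \emph{Epoch} $q$ consists of the frames $q^2\le k<(q+1)^2$.

Agent $i$ keeps two registers $w_i^+$ and $w_i^-$, initially equal to $\gamma_i$. It also keeps a piecewise constant set point $v_i$, equal to $y_i(0)$ at all times before its first update. Its reference output is
\begin{equation}\label{ref}
\xi_i=\xi_i^0+\pi_i,\qquad \xi_i^0(t)=\int_0^1\chi(\sigma)v_i(t-\sigma)\,d\sigma,
\end{equation}
where $\pi_i$ and $v_i$ are generated as follows.

\emph{Sending.} At the start of frame $k$, the agent draws $\theta_{i,k}^+$ and $\theta_{i,k}^-$ uniformly from $[0,1)$. All draws are independent. From its current registers it forms
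\begin{equation}\label{gap}
t_{i,k}^\pm=k-o_i+\theta_{i,k}^\pm,\quad G_{i,k}^\pm=\delta^k\big(c^\pm+\sat(w_i^\pm/k)\big).
\end{equation}
With the pulse $\chi_k(t)=\delta^{2km}\chi(\delta^{-2k}t)$, set
\begin{equation*}
\pi_i(t)=\sum_{k,\pm}\big[\chi_k(t-t_{i,k}^\pm)+\chi_k(t-t_{i,k}^\pm-G_{i,k}^\pm)\big].
\end{equation*}
Each bracket is called a \emph{doublet} of type $\pm$. The derivatives of $\chi_k$ up to order $m$ are bounded uniformly in $k$, and a doublet ends within two time units of the start of its frame. Thus $\pi_i\in W^{m,\infty}$.

\emph{Receiving.} In frame $k$, let $\eta=\delta^{2k}$ and
\begin{equation*}
\Delta s_i(t)=\sum_{r=0}^{m+1}(-1)^r\binom{m+1}{r}s_i(t-r\eta).
\end{equation*}
A time $t$ is an \emph{alarm} if $|\Delta s_i(t)|>\eta^m/k$. Suppose that $t'<t''$ are alarms in frame $k$, that $l$ is a frame index in the same epoch, and that
\begin{equation}\label{accept}
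|\delta^{-l}(t''-t')-c^\pm|\le2 .
\end{equation}
Then $l(\delta^{-l}(t''-t')-c^\pm)$ is a \emph{reading} of type $\pm$. Since $\delta<1/10$, a given difference $t''-t'$ satisfies (\ref{accept}) for at most one $l$ and one type.

\emph{Updating.} At the end of each frame, $w_i^+$ is replaced by the supremum of itself and that frame's readings of type $+$. Likewise, $w_i^-$ is replaced by the infimum of itself and the readings of type $-$. If the frame closes an epoch, the agent then applies
\begin{equation}\label{ruleF}
(v_i,w_i^-,w_i^+)\leftarrow(w_i^-,w_i^+,\gamma_i)
\end{equation}
or, in the variant for switching graphs,
\begin{equation}\label{ruleS}
v_i,\ w_i^-,\ w_i^+\leftarrow(w_i^-+w_i^+)/2 .
\end{equation}

We next design $u_i$ recursively so that $y_i$ reproduces the pulses. The index $i$ is dropped until Theorem \ref{thm1}.

\noindent\textit{Step $\ell$ $(1\le\ell\le m)$:} With $\alpha_0=\xi$ and $\rho_\ell(t)=e^{-\ell\mu(t+o)}$, define
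\begin{equation}\label{ctrl}
\begin{gathered}
z_\ell=x_\ell-\alpha_{\ell-1},\qquad e_\ell=z_\ell/\rho_\ell,\\
\alpha_\ell=b_\ell+K_\ell e_\ell,\qquad K_\ell=(-1)^{N_\ell}(N_\ell!)^3 .
\end{gathered}
\end{equation}
The input is $u=\alpha_m$, and we put $z_{m+1}=0$. The counter $N_\ell$ starts at $1$ and increases by one whenever $|e_\ell|$ reaches $N_\ell/(N_\ell+1)$. At these instants the otherwise constant offset $b_\ell$ is changed so that $\alpha_\ell$ stays continuous. Initially $b_\ell=x_{\ell+1}(0)$ for $\ell<m$ and $b_m=0$, so all $e_\ell(0)$ vanish. Writing $\phi_\ell=f_\ell+\tau_\ell$, we have
\begin{equation}\label{dz}
\dot z_\ell=g_\ell\alpha_\ell+g_\ell z_{\ell+1}+\phi_\ell-\dot\alpha_{\ell-1}.
\end{equation}

\begin{Lem}\label{lem2}
Let Assumption \ref{asu1} hold, and let $\xi$ be smooth with $\xi(0)=x_1(0)$. The solution of (\ref{agent}), (\ref{ctrl}) exists on $[0,\infty)$, the counters are bounded on bounded intervals, and $|z_\ell|<\rho_\ell$. If also Assumption \ref{asu2} holds and $\xi\in W^{m,\infty}$, then the counters, the state, and the input are bounded on $[0,\infty)$.
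\end{Lem}

\textit{Proof} By construction, $|e_\ell|<1$ on the maximal interval of existence $[0,t_f)$. By (\ref{dz}), $\rho_\ell\dot e_\ell=g_\ell\alpha_\ell+F_\ell$, where
\begin{equation*}
F_\ell=g_\ell z_{\ell+1}+\phi_\ell-\dot\alpha_{\ell-1}+\ell\mu z_\ell .
\end{equation*}
We first show that
\begin{equation}\label{imp}
F_\ell\text{ bounded}\ \Longrightarrow\ N_\ell\text{ and }\alpha_\ell\text{ bounded}.
\end{equation}
Consider the stage on which $N_\ell=N$. At its start, $|e_\ell|=(N-1)/N$ and
\begin{equation*}
|\alpha_\ell-\alpha_\ell(0)|\le2\sum_{r=1}^{N-1}(r!)^3\le4((N-1)!)^3 .
\end{equation*}
Suppose that it ends at $\bar t$, and let $\varsigma$ be the sign of $e_\ell(\bar t)$. Over the stage, $\varsigma e_\ell$ has increased by at least $1/(N(N+1))$. If $g_\ell K_\ell<0$, it follows that
\begin{equation*}
\frac{\varsigma g_\ell\alpha_\ell(\bar t)}{|g_\ell|}\le|\alpha_\ell(0)|-((N-1)!)^3\Big(\frac{N^2}{N+1}-4\Big).
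\end{equation*}
For large $N$, this gives $\varsigma\dot e_\ell<0$ almost everywhere just before $\bar t$, which is impossible at a first hitting time. Since $g_\ell K_\ell<0$ at every second stage, (\ref{imp}) follows.

Suppose that $t_f<\infty$. If $\alpha_0,\dots,\alpha_{\ell-1}$ and $\dot\alpha_{\ell-1}$ are bounded, so are $x_1,\dots,x_\ell$ and $F_\ell$. By (\ref{imp}), so are $N_\ell$ and $\alpha_\ell$. Then $\dot\alpha_\ell=K_\ell\dot e_\ell$ is bounded because $\rho_\ell\ge\rho_\ell(t_f)$. By induction the state and the counters are bounded, and the solution extends beyond $t_f$. Hence $t_f=\infty$.

For the last assertion, we prove the following statement by induction on $\ell=0,\dots,m$:

$(H_\ell)$ The counters $N_1,\dots,N_\ell$ are eventually constant, and thereafter $\alpha_p^{(r)}$ is bounded whenever $p+r\le\ell$.

Statement $(H_0)$ is clear. Assume $(H_\ell)$ with $\ell<m$. Then $x_1,\dots,x_{\ell+1}$ are bounded. Repeated differentiation of (\ref{agent}), using Assumption \ref{asu2}, shows that $x_p$ is locally of class $W^{m+1-p,\infty}$, and that $x_p^{(r)}$ and $\phi_p^{(r)}$ are bounded for $p+r\le\ell+1$. After the last change of $N_1,\dots,N_\ell$, each $\alpha_p$ with $p\le\ell$ is affine in $x_1,\dots,x_p$ with smooth coefficients. We may thus define
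\begin{equation*}
A_p=\alpha_p^{(\ell+1-p)},\quad Z_p=z_p^{(\ell+1-p)},\quad X_p=Z_p-g_pZ_{p+1}
\end{equation*}
for $1\le p\le\ell$, with $Z_{\ell+1}=z_{\ell+1}$, $A_0=\xi^{(\ell+1)}$, and $A_{\ell+1}=0$. The function $A_0$ is bounded. So are $Z_p=x_p^{(\ell+1-p)}-\alpha_{p-1}^{(\ell+1-p)}$ and $X_p$.

Leibniz' rule applied to $z_p=\rho_p(\alpha_p-b_p)/K_p$ gives
\begin{equation}\label{leib}
Z_p=\rho_p(A_p+O(1))/K_p .
\end{equation}
In particular, $A_p=O(e^{\ell\mu t})$. Moreover, $Z_{p+1}/\rho_p=O(e^{-\mu t}(1+|A_{p+1}|))$. This follows from (\ref{leib}) if $p<\ell$ and from $|z_{\ell+1}|<\rho_{\ell+1}$ if $p=\ell$. Therefore
\begin{equation}\label{AX}
A_p=K_pX_p/\rho_p+O(1+e^{-\mu t}|A_{p+1}|).
\end{equation}
Differentiating the $p$th equation (\ref{dz}) $\ell+1-p$ times yields $\dot X_p=g_pA_p-A_{p-1}+O(1)$, that is,
\begin{equation}\label{dX}
\dot X_p=\frac{g_pK_p}{\rho_p}X_p+O(1+|A_{p-1}|+e^{-\mu t}|A_{p+1}|).
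\end{equation}
Suppose that all $A_p$ are $O(e^{r\mu t})$ for an integer $r\ge1$. Apply Lemma \ref{lem1} to (\ref{dX}), and then (\ref{AX}), for $p=1,\dots,\ell$ in this order. This shows that all $A_p$ are $O(e^{(r-1)\mu t})$. After $\ell$ repetitions, all $A_p$ are bounded.

In particular, $\dot\alpha_\ell=A_\ell$ is bounded, hence so is $F_{\ell+1}$, and (\ref{imp}) gives $(H_{\ell+1})$. Finally, $(H_m)$ bounds the state and $u=\alpha_m$. \hfill$\blacksquare$

The main result can now be stated.

\begin{Thm}\label{thm1}
Consider the agents (\ref{agent}) with measurements (\ref{sensor}), reference outputs (\ref{ref}), and controllers (\ref{ctrl}), under Assumptions \ref{asu1}, \ref{asu3}, and \ref{asu4}. The solution exists on $[0,\infty)$ for all initial states, and the following hold with probability one.

(i) In case \textit{C1}, rule (\ref{ruleF}) gives
\begin{equation*}
y_i(t)-\gamma^*=O(e^{-\lambda t})\ \text{ for all }i,\qquad\gamma^*=\max_{j\in\mathcal V_0}\gamma_j .
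\end{equation*}

(ii) In case \textit{C2}, rule (\ref{ruleS}) makes all outputs converge to a common limit. If an agent $j$ has no neighbors and discards its readings, this limit is $\gamma_j$.

(iii) If Assumption \ref{asu2} also holds, then in (i) and (ii) all states, inputs, registers, and counters $N_{i,\ell}$ are bounded.
\end{Thm}

\textit{Proof} On each frame, the smooth function $\xi_i$ is determined at the start of that frame. Lemma \ref{lem2}, applied frame by frame, gives global existence and
\begin{equation}\label{track}
|y_i(t)-\xi_i(t)|\le\delta^{2(m+1)t}.
\end{equation}
Readings in frame $k$ are $O(k)$ by (\ref{accept}). Thus $v_i$, $\xi_i^0$, and each derivative of $\xi_i^0$ are $O(1+t)$, even if every reading is false.

\emph{1) Timing of the doublets.} A doublet of agent $j\in\mathcal N_i\cup\{i\}$ \emph{arrives} at $i$ at time $t_{j,l}^\pm+d_{ij}$. Given $R$, call it \emph{well timed} if it arrives in the first half of an active interval of $(j,i)$. We claim that the following hold almost surely.

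(P1) For all large $l$, each arrival time $t_{j,l}^\pm+d_{ij}$ is at distance at least $l^{-2}$ from all other arrival times at $i$, from the switching instants, and from the frame boundaries of $i$.

(P2) For every positive integer $R$ and all large integers $B$, consider the edges along which well-timed doublets of both types arrive during the \emph{block} $[B,B+B^{1/4}]$. These edges contain a spanning tree, and in case \textit{C1} they are all the edges of $\mathcal G$.

An arrival time at $i$ is uniform on a unit interval and independent of the other arrival times at $i$. Only boundedly many of the points listed in (P1) can lie near that interval. The probability of failure at index $l$ is thus $O(l^{-2})$, and the Borel--Cantelli lemma gives (P1).

A block contains at least $B^{1/4}/(T+2)-1$ windows of length $T$ at mutual distance at least $2$. There are finitely many trees. Hence, for some $c_0>0$ and all large $B$, there is a spanning tree all of whose edges have active intervals in at least $c_0B^{1/4}$ of these windows. In case \textit{C1}, take all of $\mathcal G$ instead. Fix one of these edges and a type. In each such window, the first half of an active interval overlaps the range of one arrival time in a set of length at least $a/4$. Different windows involve different draws. The probability of failure is therefore at most $2n^2(1-a/4)^{c_0B^{1/4}}$, which is summable in $B$. This proves (P2).

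We now fix draws satisfying (P1) and (P2). The rest of the proof is deterministic.

\emph{2) False readings cease.} Let $t$ lie in frame $k$ of agent $i$, and suppose that $I=[t-(m+1)\eta,t]$ contains no switching instant. Let $Y^0$ and $\Pi$ be defined like $Y_i$, with $\xi_j^0$ and $\pi_j$ in place of $y_j$. The pulses in $\Pi$ that meet $I$ come from frames $l=k+O(1)$. So on $I$ we have $\Pi=O(\eta^m)$ and, by (\ref{track}), $Y_i=Y^0+\Pi+O(\eta^{m+1})$.

Put $S(\sigma)=h_i(\sigma,Y^0(\sigma))$ and $J=(\partial h_i/\partial Y)(t,Y^0(t))$. For $\sigma\in I$, both $(\sigma,Y^0(\sigma))$ and $(\sigma,Y_i(\sigma))$ are within $O(k\eta)$ of $(t,Y^0(t))$. Assumption \ref{asu3} with $R=O(k)$ gives, for some constant $c_1$,
\begin{equation*}
s_i(\sigma)=S(\sigma)+J\Pi(\sigma)+O(k^{c_1}\eta^{m+\nu}).
\end{equation*}
By the chain rule, $S^{(m)}$ is $\nu$-H\"older on $I$ with constant $O(k^{c_1})$, after enlarging $c_1$. The mean value theorem for finite differences gives $\Delta S(t)=\eta^m(S^{(m)}(\sigma')-S^{(m)}(\sigma''))$ for some $\sigma',\sigma''\in I$. Since $\eta$ decays exponentially in $k$, we obtain, uniformly in $t$,
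\begin{equation}\label{det}
\eta^{-m}\Delta s_i(t)=\eta^{-m}J\Delta\Pi(t)+o(1/k).
\end{equation}

Call a switching instant, or the start of a pulse in $\Pi$, a \emph{mark}. By (\ref{det}), for large $k$ every alarm lies within $O(\eta)$ of a mark. By (P1) and the spacing of the switching instants, two marks near frame $k$ are at least $k^{-2}/2$ apart unless they belong to one doublet.

In (\ref{accept}) we have $|l-k|\le2\sqrt k$, so $(t''-t')/\eta\to\infty$ and $k^2(t''-t')\to0$ uniformly as $k\to\infty$. The two alarms must therefore belong to the two pulses of one doublet, and $t''-t'$ equals its gap (\ref{gap}) up to $O(\eta)$. By the uniqueness in (\ref{accept}), the frame index and the type are identified correctly. Hence every reading in a late frame $k$ equals
\begin{equation}\label{read}
l\,\sat(w_j^\pm/l)+O(k\delta^k),
\end{equation}
where $j\in\mathcal N_i\cup\{i\}$ and $w_j^\pm$ is taken at the start of a frame $l$ of the same epoch.

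\emph{3) The registers are bounded.} Let $\varepsilon_q=O(q^2\delta^{q^2})$ bound the error in (\ref{read}) during epoch $q$. An epoch contains $n(2q+1)$ frame updates of each type, so put $E_q=n(2q+1)\varepsilon_q$. Let $M_q$ be the largest modulus among the $\gamma_i$ and the register values with which the agents begin epoch $q$. Saturation does not increase a modulus. Induction over the updates in chronological order therefore gives $M_{q+1}\le M_q+E_q$ for large $q$, under either rule.

Since $\sum E_q<\infty$, the registers and set points are bounded. The saturation in (\ref{read}) is thus eventually inactive, and $|\xi_j^0|\le R$ for all $j$ and some integer $R$. We use this $R$ from now on. Also $\xi_i\in W^{m,\infty}$, so Lemma \ref{lem2} proves (iii).

\emph{4) Well-timed doublets are read.} Consider a well-timed doublet on $(j,i)$, sent in a late frame $l$ and arriving in frame $k$. A finite difference of a nonzero compactly supported function is not identically zero, and $l-k$ takes finitely many values. Rescaling time by $\eta$ thus shows that $\max|\Delta\chi_l|\ge c_2\eta^m$ for a constant $c_2>0$.

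For each of the two pulses, this maximum is attained at a time $t$ within $O(\eta)$ after its start. This time lies in the active interval, so the $j$th entry of $J$ has modulus at least $a$. By (P1), $t$ lies in frame $k$, and $I$ meets neither another pulse nor a switching instant. Then (\ref{det}) gives
\begin{equation*}
\eta^{-m}|\Delta s_i(t)|\ge ac_2-o(1)>1/k .
\end{equation*}
Both pulses raise alarms. If $l$ and $k$ belong to the same epoch, agent $i$ obtains the reading (\ref{read}).

\emph{5) The effect of one epoch.} For large $q$, let $w_i^\pm[q]$ be the registers at the start of epoch $q$. Let $\hat w_i^\pm[q]$ be their values at its end, before (\ref{ruleF}) or (\ref{ruleS}) is applied. If a set $\mathcal S$ contains all neighbors of its members, the induction of part 3 gives, for $i\in\mathcal S$,
\begin{equation}\label{safe}
\begin{aligned}
\hat w_i^+[q]&\le\max_{j\in\mathcal S}w_j^+[q]+E_q,\\
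\hat w_i^-[q]&\ge\min_{j\in\mathcal S}w_j^-[q]-E_q .
\end{aligned}
\end{equation}

During $[q^2+q/2,q^2+3q/2]$, all agents are in epoch $q$, and all arriving doublets were sent in that epoch. Blocks there have length $O(\sqrt q)$. The interval thus contains $n^2$ blocks separated by more than $3+\max d_{ij}$. With this separation, a doublet arriving in one block carries a register that already includes the readings from the earlier blocks.

By (P2), some agent $r$ is the root of a spanning tree of well-timed edges in at least $n$ of these blocks. In case \textit{C1}, every $r\in\mathcal V_0$ has this property. In each such block, the set of agents reached from $r$ by successive readings of both types gains a member, unless it is already $\mathcal V$. Within an epoch, $w_i^+$ does not decrease, $w_i^-$ does not increase, and each hop loses at most $\varepsilon_q$. Hence, for all $i$,
\begin{equation}\label{live}
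\hat w_i^+[q]\ge w_r^+[q]-E_q,\quad \hat w_i^-[q]\le w_r^-[q]+E_q .
\end{equation}
We now treat the two cases.

\textit{C1:} Under (\ref{ruleF}), $w_i^+[q]=\gamma_i$ and $w_i^-[q+1]=\hat w_i^+[q]$. Choose $r\in\mathcal V_0$ with $\gamma_r=\gamma^*$. By (\ref{live}), $w_i^-[q+1]\ge\gamma^*-E_q$ for all $i$. By (\ref{safe}) with $\mathcal S=\mathcal V_0$, $w_r^-[q+1]\le\gamma^*+E_q$. Applying (\ref{safe}) with $\mathcal S=\mathcal V$, and (\ref{live}), to epoch $q+1$ yields
\begin{equation*}
|\hat w_i^-[q+1]-\gamma^*|\le E_q+E_{q+1}=O(q^3\delta^{q^2}).
\end{equation*}
The number $\hat w_i^-[q+1]$ is the set point throughout epoch $q+2$, during which $q^2\ge t-6\sqrt t$. Since $\delta<e^{-\lambda}$, we get $v_i(t)-\gamma^*=O(e^{-\lambda t})$. Together with (\ref{ref}), (\ref{track}), and $\pi_i(t)=O(\delta^{2mt})$, this proves (i).

\textit{C2:} Under (\ref{ruleS}), $w_i^+[q]=w_i^-[q]=v_i[q]$, the set point in epoch $q$. Let $L_q$ and $U_q$ be the least and the greatest set point. By (\ref{safe}) and (\ref{live}),
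\begin{equation*}
\frac{L_q+v_r[q]}2-E_q\le v_i[q+1]\le\frac{U_q+v_r[q]}2+E_q .
\end{equation*}
Thus $U_{q+1}-L_{q+1}\le(U_q-L_q)/2+2E_q$, so $U_q-L_q\to0$. The sequence $U_q$ is bounded and satisfies $U_{q+1}\le U_q+E_q$, so it converges. All set points, and hence all outputs, share its limit. An agent without neighbors needs no readings for (\ref{live}). If it discards them, its set point stays at its preferred value. This proves (ii). \hfill$\blacksquare$

\begin{Rem}\label{rem2}
Randomness enters only through (P1) and (P2). Suppose that there are no switching instants and that the gains $\partial h_i/\partial y_j$ on the edges are nonzero constants, as in \cite{source}. One may then take $\theta_{i,k}^\pm=\iota_i^\pm/k$ with $2n$ distinct numbers $\iota_i^\pm\in(0,1)$, and Theorem \ref{thm1} holds surely. Indeed, every doublet on an edge is then well timed. Each distance in (P1) is eventually bounded away from zero or equals $|\iota-\iota'|/l+O(l^{-2})$ with $\iota\ne\iota'$, where $\iota'=0$ for a frame boundary.

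Some symmetry breaking is necessary for signed weights. If two identical deterministic agents start alike and observe the same leader, an agent measuring the difference of their outputs learns nothing.
\end{Rem}

The H\"older exponent in Assumption \ref{asu3} may be arbitrarily small and is not used by the algorithm. The next result shows that bounded $m$th derivatives alone are not enough.

\begin{Thm}\label{thm2}
Let two agents be disturbance-free chains of $m$ integrators with zero initial states, and let $s_1=0$, $s_2=y_1+\beta(t)$, and $\gamma_2=0$. Allow them labels, a common clock, and independent private random seeds. No algorithm ensures, for both $\gamma_1\in\{0,1\}$ and every $\beta\in W^{m,\infty}$, that almost surely the states and inputs are bounded and both outputs converge to $\gamma_1$.
\end{Thm}

\textit{Proof} Suppose that such an algorithm exists. The trajectory $y_1$ is a measurable function of $\gamma_1$ and the first seed, and $y_2$ is a measurable function of $s_2$ and the second seed. Let $y^0$ and $y^1$ be outputs of agent 1 for $\gamma_1=0$ and $\gamma_1=1$, generated independently of each other and of the second seed. By boundedness, both lie in $W^{m,\infty}$ almost surely.

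Feed agent 2 with $s_2=y^0+y^1$. Conditionally on $y^1$, this is an admissible run with $\gamma_1=0$ and $\beta=y^1$, so $y_2\to0$ almost surely. Conditionally on $y^0$, it is an admissible run with $\gamma_1=1$ and $\beta=y^0$, so $y_2\to1$ almost surely. This is a contradiction. \hfill$\blacksquare$

\begin{Rem}
Theorem \ref{thm1} is a solvability result for an idealized model. It uses clocks of equal rate and unlimited measurement resolution. The factors $1/\rho_\ell$ grow without bound, as does the factor $1/\varepsilon_i(t)$ in \cite{source}. No bound on the transient is claimed, and in case \textit{C2} without a leader the limit may depend on the sensors. By Theorem \ref{thm2}, exact consensus under arbitrary bounded sensor noise is out of reach for other algorithms as well.
\end{Rem}

\section{Analytical study}
\textbf{Example 1:} The vessels considered in \cite{source} follow the Norrbin model
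\begin{equation*}
T_i\ddot y_i+\dot y_i+W_i\dot y_i^3=M_iu_i+\varrho_i(t),\qquad T_iM_i\ne0,
\end{equation*}
with course $y_i$. Here $m=2$ and the disturbance is matched, so Assumptions \ref{asu1} and \ref{asu2} hold for every bounded measurable $\varrho_i$.

The reference generator of \cite{source} is a filter $P(d/dt)\xi_i=P(0)s_i$, where $P$ is monic and Hurwitz and $s_i$ should be the mean of the neighbors' courses. If a follower of vessel 1 instead reads $\kappa y_1+\beta$ with constants $\kappa$ and $\beta$, its reference tends to $\kappa\gamma_1+\beta$. If two vessels with the same $P$ read each other with a gain $\kappa>1$, the reference dynamics are unstable, because $P(s)=\kappa P(0)$ has a positive root.

Now place five vessels on a directed ring, with indices taken modulo five, and let
\begin{equation*}
s_i(t)=\sin(t)\tanh\big(y_{i-1}(t-d)-y_i(t)\big)+10\cos(\sqrt2\,t).
\end{equation*}
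This sensor saturates, keeps reversing its polarity, and has a bias ten times the largest useful signal. Assumption \ref{asu3} and case \textit{C1} hold for every $d\ge0$. By Theorem \ref{thm1}, almost surely all courses converge to $\max_j\gamma_j$ at rate $\lambda$ with bounded rudder angles.

\textbf{Example 2:} We show that Assumption \ref{asu2} cannot be omitted from (iii), even with perfect sensors. Take two chains of $m\ge2$ integrators. Let the only disturbance be a bounded periodic function $\tau_{1,\ell}=\tau$ with $\ell<m$. In the sense of distributions,
\begin{equation*}
(y_1-y_2)^{(m)}=u_1-u_2+\tau^{(m-\ell)} .
\end{equation*}
Suppose that $y_1-y_2\to0$ with bounded inputs. Pair this identity with a test function $\psi$ translated by a growing number of periods. The left side tends to zero, so
\begin{equation*}
|\langle\tau^{(m-\ell)},\psi\rangle|\le\sup_t|u_1(t)-u_2(t)|\int|\psi(t)|\,dt .
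\end{equation*}
Hence $\tau\in W^{m-\ell,\infty}$. A square wave violates this condition, although it satisfies Assumption 1 of \cite{source}. For that disturbance, no controller achieves both conclusions of \cite[Th.~1]{source}. The gap in the proof there is that $\partial\alpha_{i,1}/\partial x_{i,1}$ contains the unbounded factor $1/\varepsilon_i(t)$, so boundedness of the errors and estimates does not bound the next virtual control.

\section{Conclusion}
Uncertain strict-feedback agents that know their own states can reach exact consensus without knowing how their measurements depend on their neighbors. It suffices that the sensors satisfy the H\"older and growth conditions of Assumption \ref{asu3} and that the active links be uniformly rooted. On a fixed graph, both the exponential rate and the limit are independent of the sensors. The signals are bounded under a smoothness condition on the mismatched disturbances that cannot be omitted. Sensors with additional zero-mean random noise, and the accuracy attainable with finite resolution, are left for future work.

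\end{document}
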